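# Round–Sample Trade-offs for Multiclass Learning with an Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Moran, and Zhang [2024] turn a menu of $p$ labels into a single prediction at a cost of $O(d\log(p)/n)$ in the error rate, where $d$ is the DS dimension and $n$ is the sample size. Their reduction can be run with one round of parallel calls to an optimization oracle. We determine how far the factor $\log p$ can be lowered by learners that access the concept class only through such an oracle, in $R$ rounds per prediction. Fix $R$ and a small $\varepsilon$, let $p$ be large and $d\ge\log p$, and allow $\lceil\log p\rceil^d$ calls per round. In the realizable setting, the number of examples needed for expected error $\varepsilon$ is then

$$\Theta\left(\frac d\varepsilon\Big(\frac{\log p}{\log\log p}\Big)^{1/R}\right).$$

The lower bound holds even if the oracle optimizes arbitrary objectives. It comes from a class with nested hidden menus, of which each round can uncover only one. For $d\ge\log p$, we also show that a learner with a constant number of rounds needs $p^{\Omega(d)}$ calls to attain the statistically optimal rate $O(d/n)$.

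## 1 Introduction

In multiclass learning, a learner receives iid examples labeled by a member of a concept class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and must predict the label of a new point. This is possible exactly when the Daniely–Shalev-Shwartz (DS) dimension $d$ of $\mathcal H$ is finite [Daniely and Shalev-Shwartz, 2014, Brukhim et al., 2022]. A standard method first learns a *menu* of $p$ candidate labels for each point and then chooses among the candidates. Hanneke, Moran, and Zhang [2024, Theorem 2.7] showed that the second step costs $O(d\log(p)/n)$ in the error rate. With menus of size roughly $(e\sqrt d)^{\sqrt d}$, they obtained the rate $\tilde O(d^{3/2}/n)$. Pabbaraju [2026] later proved that the optimal rate is $\Theta(d/n)$ for any number of labels.

However, these two learners use the class in very different ways. The optimal learner orients a one-inclusion graph whose size can be exponential in $d$. The reduction of Hanneke et al. takes a majority vote over solutions of optimization problems on $\mathcal H$, all of which can be solved in parallel. For binary labels such votes are optimal [Hanneke, 2016, Aden-Ali et al., 2024]. This raises the question of whether a learner of the same kind can avoid the factor $\log p$.

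In this paper, we show that it cannot, even with exponentially many calls, arbitrary objectives and arbitrary processing of the answers. With one round of calls, $\log p$ can be improved to $\log p/\log\log p$ and no further. With $R$ rounds, for fixed $R$, the best factor is the $R$-th root of this quantity. It is attained by learning a shorter menu in each round. In this model, therefore, repeated list learning is an optimal use of adaptivity.

**Earlier work.** The closest lower bounds are the following two. Daskalakis and Golowich [2024, Theorem H.2] proved that, for unrestricted label spaces, no finite number of empirical risk minimization (ERM) calls suffices to learn all classes of DS dimension 1. Asilis et al. [2025] proved that majorities of ERMs can need a sample size proportional to the graph dimension. Our bound applies to every way of combining the answers. It also applies when $p$ is fixed and the number of calls is exponential in $d$, so that the learner can afford to try every label at every point. Oracle lower bounds for other learning problems appear in Hazan and Koren [2016], Attias et al. [2026] and Okoroafor [2026].

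Our decoy concepts descend from the Cantor classes of Daniely and Shalev-Shwartz [2014]. Hiding one layer per round is familiar from parallel optimization [Nemirovski, 1994, Balkanski and Singer, 2018], and our induction is a form of round elimination [Miltersen et al., 1998]. The matching learner uses random perturbations in the manner of Kalai and Vempala [2005]. A cascade that halves the list at each step was used for bandit feedback by Hanneke, Meng, Moran, and Shaeiri [2026].

Throughout, logarithms are natural and $[n]:=\{1,\dots,n\}$. We assume $p\ge16$ and write

$$\ell:=\log\log p\ge1,\qquad \Lambda_R(p):=(\log(p)/\ell)^{1/R}.$$

**Outline.** Section 1.1 defines the model and Section 1.2 summarizes the results. Section 2 constructs the hard classes, and Section 3 gives the matching learners. All proofs are in the appendices.

### 1.1 Multiclass learning with an oracle

A distribution $P$ on $\mathcal X\times\mathcal Y$ is **realizable** if $\inf_{h\in\mathcal H}P(h(X)\ne Y)=0$. A **menu** $\mu$ of size $p$ assigns to each $x$ a set of at most $p$ labels. Its error rate is $\mathrm{er}_P(\mu):=P(Y\notin\mu(X))$.

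**Definition 1.1** (DS dimension). *A nonempty finite set $C\subseteq\mathcal Y^k$ is a **pseudo-cube** if, for each $v\in C$ and $i\in[k]$, some member of $C$ differs from $v$ exactly in coordinate $i$. The **DS dimension** $\dim(\mathcal H)$ is the largest $k$ such that the projection of $\mathcal H$ to some $k$ points contains a pseudo-cube.*

**Definition 1.2** (Optimization oracle). *A query consists of points $x_1,\dots,x_m$ and finitely supported rewards $w_i:\mathcal Y\to\mathbb R$. An **optimization oracle** for $\mathcal H$ returns the labels on these points of some $h\in\mathcal H$ that maximizes $\sum_iw_i(h(x_i))$. Ties are broken arbitrarily, but the answer is a function of the query.*

This is the usual cost-sensitive classification oracle. Large rewards can force consistency with any realizable sample.

**Definition 1.3** ($R$-round learner). *An **$R$-round learner** receives $\mathcal X$, $\mathcal Y$, a training sequence and a test point. It submits $R$ batches of oracle queries, each of which may depend on the answers to earlier batches, and then outputs a label. It may use randomness and unlimited computation, but it has no other access to $\mathcal H$. Its **expected error** is the probability of a wrong output when the $n$ training examples and the test example are iid from $P$.*

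Given its menu, Algorithm 1 of Hanneke et al. [2024] is a one-round learner. Each of its voters must fit a prescribed subsample and leave the menu on few points, and one query finds such a concept.

Let $\varepsilon_R(d,p,n)$ be the best worst-case expected error of an $R$-round learner that makes at most $\lceil\log p\rceil^d$ calls per round. The worst case is over classes $\mathcal H\subseteq[p]^{\mathcal X}$ with $\dim(\mathcal H)\le d$, their oracles, and realizable distributions. Since $[p]$ is itself an error-free menu, a lower bound on $\varepsilon_R$ applies to every reduction of this kind from menus of size $p$.

### 1.2 Main results

**Theorem 1.4** (Partial summary of Theorems 2.2 and 3.5). *There are absolute constants $c,C,p_0>0$ with the following property. Let $p\ge p_0$, $d\ge\log p$, $1\le R\le\ell$ and $\Lambda=\Lambda_R(p)$. Then*

$$c\min\Big\{1,\frac{d\Lambda}{R^2n}\Big\}\le\varepsilon_R(d,p,n)\le\frac{CR^2d\Lambda}{n}.$$

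*The lower bound holds for all $n$, and the upper bound holds for $n\le d(\log p)^\Lambda$.*

With one more round, the same upper bound on the error holds for all $n$ (Theorem 3.5).

**Corollary 1.5.** *The following hold for sufficiently large $p$. The implied constants may depend on the fixed parameters $R$ and $A$.*

1. *Fix $R$ and a sufficiently small $\varepsilon>0$, and let $p=\lceil(e\sqrt d)^{\sqrt d}\rceil$. The least $n$ with $\varepsilon_R(d,p,n)\le\varepsilon$ is $\Theta(d^{1+1/(2R)}/\varepsilon)$.*
2. *Fix $A>3$, and let $d\ge\log p$ and $d\log p\le n\le2^d$. The least number of rounds that gives expected error at most $d\ell^A/n$, with at most $\lceil\log p\rceil^d$ calls per round, is $\Theta(\ell/\log\ell)$.*
3. *Fix $R$ and $A$, and let $d\ge10R^2$ and $n\ge d\log p$. An $R$-round learner with worst-case expected error at most $Ad/n$ needs $p^{\Omega(d)}$ calls.*

Part 1 concerns the menu size of Hanneke et al. [2024, Theorem 2.10], without its $\log n$ factor. It shows that $d^{3/2}$ is the exact order for one-round reductions whose guarantee depends only on the size and the error of such a menu.

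## 2 Lower bound via nested menus

In this section, we state the lower bound for a stronger oracle and construct the classes that prove it.

### 2.1 Ranking oracles

**Definition 2.1** (Ranking oracle). *Let $\mathcal X$ and $\mathcal Y$ be finite. A query to the **ranking oracle** for $\mathcal H$ is a linear order on $\mathcal Y^{\mathcal X}$. The answer is the first member of $\mathcal H$ in that order.*

Sorting by decreasing reward, with lexicographic tie-breaking, gives an optimization oracle as a special case.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $R,n\ge1$, $d\ge10R^2$ and $q\ge\log p$ be integers. Consider an $R$-round learner that makes at most $q^d$ calls per round to the ranking oracle. There are a finite set $\mathcal X$, a class $\mathcal H\subseteq[p]^{\mathcal X}$ with $\dim(\mathcal H)\le d$, and a realizable distribution on which its expected error is at least*

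$$c\min\left\{1,\ \frac{d}{R^2n}\Big(\frac{\log p}{\log q}\Big)^{1/R}\right\}.$$

*Moreover, with probability at least $1/16$ over the training sequence, its conditional error is at least half of this value.*

### 2.2 The construction

Fix integers $a,s\ge1$ and $G\ge2$, and let $m:=as$. Define

$$k_0:=2,\qquad g_j:=6aGk_{j-1},\qquad k_j:=g_j^{4a},\qquad A_j:=[k_j].$$

The numbers $u_j:=\log(6aGk_j)$ satisfy $u_j=\log(6aG)+4au_{j-1}\le5au_{j-1}$. Hence

$$\log k_R\le(5a)^R\log(12aG).\tag{1}$$

We build random classes $H_j\subseteq A_j^m$ with targets $y^j\in H_j$. Let $y^0$ be uniform on $A_0^m$ and let $H_0:=\{y^0\}$.

**Definition 2.3** (Layer $j$). *Using fresh randomness, carry out the following steps.*

1. *For each $x\in[m]$, independently draw a uniform injection $\varphi_x:A_{j-1}\to A_j$. Set $y^j(x):=\varphi_x(y^{j-1}(x))$.*
2. *For every $D\subseteq[m]$ and every $v:D\to A_{j-1}$, create $g_j^{m-|D|}$ **copies** of $v$. A copy is a vector in $A_j^m$ that equals $\varphi_x(v(x))$ at each $x\in D$. Its other coordinates are called **free**. All free coordinates of all copies are independent and uniform on $A_j$.*
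3. *For $f\in A_{j-1}^m$, let $\mathrm{Lift}(f)$ consist of the copies of all $v:D\to A_{j-1}$ that disagree with $f$ on at most $s$ points of $D$. Set*
$$H_j:=\bigcup_{f\in H_{j-1}}\mathrm{Lift}(f).$$

We regard copies as indexed objects, so two distinct copies may be equal as vectors. The unique copy of $y^{j-1}$ is $y^j$, so $y^j\in H_j$.

The sets $\varphi_x(A_{j-1})$ form a hidden menu. Copies with many free coordinates are so numerous that a query which does not know this menu almost always returns one of them. Apart from training labels, such an answer inherits at most $s$ labels from the previous layer. Every pattern of that kind is present whatever $H_{j-1}$ is. The first round may thus reveal the whole menu, but it reveals essentially nothing about the class inside it.

### 2.3 DS dimension and round elimination

The first lemma says that the DS dimension does not grow with $a$.

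**Lemma 2.4.** *With probability at least $1-2RG^{-s}$, we have $\dim(H_R)\le10R^2s$.*

The second lemma says that each round uncovers only one layer.

**Lemma 2.5.** *Fix $S\subseteq[m]$ and $x\in[m]\setminus S$. Suppose an algorithm receives $y^j|_S$ and makes $j$ rounds of at most $Q$ calls each to the ranking oracle for $H_j$. Then it outputs $y^j(x)$ with probability at most $1/2+jQG^{-s}$.*

The learner therefore needs about $m=as$ examples, and (1) allows $a$ to be roughly the $R$-th root of $\log p$. The proofs are in Appendix A.

## 3 Matching learners via repeated list learning

In this section, $\mathcal Y$ is arbitrary, $\dim(\mathcal H)\le d$ with $d\ge1$, and $m:=n+1$. We first fix a realizable sequence $((x_i,y_i))_{i\in[m]}$ and write $h_i$ for $h(x_i)$. A **$\rho$-subset** of $U\subseteq[m]$ contains each index of $U$ independently with probability $\rho$.

### 3.1 Perturbed calls

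Let $M_i\subseteq\mathcal Y\setminus\{y_i\}$ for $i\in U$, and let $T\subseteq U$. A **deviation from $T$** is a pair $(J,v)$ with $J\subseteq U\setminus T$ and $v\in\prod_{i\in J}M_i$, such that some $h\in\mathcal H$ equals $y$ on $T$ and $v$ on $J$. The set $J$ may be empty. We count deviations by a sampling argument in the style of Clarkson and Shor [1989].

**Lemma 3.1.** *Suppose that $|M_i|\le r$ for all $i$, where $r\ge1$, and that $u$ of these sets are nonempty. If $T$ is a $\rho$-subset of $U$ with $0<\rho<1$, then*

$$\mathbb E\sum_{\text{deviations }(J,v)\text{ from }T}\rho^{|J|}\le\sum_{j=0}^d\binom ujr^{2j}.$$

It follows that a consistent concept cannot often make the same mistake.

**Lemma 3.2.** *Let $M_i$ and $r$ be as in Lemma 3.1. Let $T$ be a $1/4$-subset of $U$, and let $h$ be a random member of $\mathcal H$ that equals $y$ on $T$. Suppose that $\theta\in(0,1]$ and that $\mathbb P(h_i\in M_i)\ge\theta$ whenever $M_i\ne\varnothing$. Then*

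$$\sum_{i\in U}\mathbb P(h_i\in M_i)\le10d\log(10r^2/\theta).$$

Given lists $L=(L_i)_{i\in U}$, a set $T\subseteq U$ and $\rho\in(0,1/4]$, we define a random query $\mathrm{Call}(U,L,T,\rho)$.

- For $i\in U$ and $z\in L_i$, draw independent rewards $\xi_i(z)$. Each is a standard exponential variable with probability $\rho/2$ and is zero otherwise.
- Set $\xi_i(z):=0$ for $z\notin L_i$.
- Maximize $\sum_{i\in U}\xi_i(h_i)$ over the concepts that equal $y$ on $T$.

This takes one oracle call and uses no true label outside $T$.

Now draw independent uniform times $t_i\in[0,1]$ for $i\in U$, and let $T_t:=\{i\in U:t_i\le t\}$. Let $\pi(T,i)$ be the probability that $\mathrm{Call}(U,L,T,\rho)$ returns $y_i$ at $i$, and define

$$\pi_i:=\frac1\rho\int_\rho^{2\rho}\pi(T_t\setminus\{i\},i)\,dt.$$

**Lemma 3.3.** *Suppose that all lists have size at most $r$, where $r\ge1$. There are nonnegative functions $c_i$ of the times such that $\pi_i\ge(\rho/2)e^{-2c_i}$ whenever $y_i\in L_i$, and*

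$$\sum_{i\in U}\mathbb Ec_i\le\frac{2d}\rho\log\big(er^2(1+|U|/d)\big).$$

### 3.2 Shrinking the menu

Let $1\le R\le\ell$ and $\Lambda=\Lambda_R(p)$. Define $r_j:=\exp(\Lambda^{R-j}\ell)$, so that $r_0=p$, and set

$$\theta_j:=\frac1{24Rr_j}\quad(j<R),\qquad\theta_R:=\frac1{24e\sqrt\Lambda},\qquad K_j:=\lceil\theta_j^{-2}\log(pm)\rceil.$$

---

**Algorithm 1:** Prediction in $R$ rounds

**Input:** A set $U_0\subseteq[m]$, lists $(L^0_i)_{i\in U_0}$ of size at most $p$, a test index $I\in U_0$, and the labels $y_i$ for $i\ne I$.

1. For $j=1,\dots,R-1$, with $\rho=1/(4R)$:
   - Draw fresh uniform times on $U_{j-1}\setminus\{I\}$, and set $t_I:=1$.
   - Make $K_j$ parallel calls $\mathrm{Call}(U_{j-1},L^{j-1},T_t,\rho)$. Each uses fresh rewards and a fresh uniform $t\in[\rho,2\rho]$.
   - Set $U_j:=U_{j-1}\setminus T_{2\rho}$. For $i\in U_j$, let $L_i^j$ consist of the labels of $L_i^{j-1}$ returned at $i$ at least $\theta_jK_j$ times.
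2. Make $K_R$ parallel calls $\mathrm{Call}(U_{R-1},L^{R-1},T_t\setminus\{I\},1/4)$. Each uses fresh times, fresh rewards and a fresh uniform $t\in[1/4,1/2]$.
3. Output a label of $L_I^{R-1}$ returned most often at $I$ in step 2. If this list is empty, output any label.

---

**Proposition 3.4.** *Let $e_i$ be the probability that Algorithm 1 errs when $I=i$. Then*

$$\sum_{i\in U_0:\,y_i\in L_i^0}e_i=O\left(R^2d\Big(\Lambda+\frac{\log(1+|U_0|/d)}\ell\Big)\right).$$

The last term can be removed with a preliminary round of three calls. This round adapts the majority-of-three learner of Aden-Ali et al. [2024].

**Theorem 3.5.** *Let $1\le R\le\ell$ and $\Lambda=\Lambda_R(p)$. There are learners with the following guarantees for every class with $\dim(\mathcal H)\le d$, every realizable $P$, and every given menu $\mu$ of size $p$.*

1. *With $R$ rounds, the expected error is at most*
$$\mathrm{er}_P(\mu)+O\left(\frac{R^2d}n\Big(\Lambda+\frac{\log(1+n/d)}\ell\Big)\right).$$
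2. *With $R+1$ rounds, the expected error is $O(\mathrm{er}_P(\mu)+R^2d\Lambda/n)$.*

*Both learners make $O(R^2p^{2/\Lambda}\log(pn))$ calls per round. All implied constants are absolute.*

The proofs are in Appendix B. If $\mu$ is learned on a separate half of the sample, part 2 replaces $d\log p$ by $R^2d\Lambda_R(p)$ in the expected error bound of Hanneke et al. [2024, Theorem 2.7].

Our bounds differ by a factor of order $R^4$, so they match only for fixed $R$. We also leave the following two ranges unresolved.

**Open Question 1.** *Is the extra round in Theorem 3.5 necessary when $n/d$ is much larger than $(\log p)^\Lambda$?*

**Open Question 2.** *Is the dependence on $q$ in Theorem 2.2 tight when $\log q$ is much larger than $\log\log p$?*

## A Proofs of the results in Section 2

*Proof of Lemma 2.4.* Call layer $j$ **good** if both of the following hold.

- (G1) No copy has $s$ free coordinates $x$ at which its value lies in $\varphi_x(A_{j-1})$.
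- (G2) No two distinct copies agree on $s$ coordinates that are free in both.

Layer $j$ has $(k_{j-1}+g_j)^m\le(2g_j)^m$ copies. Take a union bound over copies, pairs of copies and sets of $s$ coordinates. The probability that the layer is not good is at most

$$2(2g_j)^{2m}2^m\Big(\frac{k_{j-1}}{k_j}\Big)^s=2\Big(\big(8/g_j^2\big)^ak_{j-1}\Big)^s\le2G^{-s}.$$

Assume from now on that all $R$ layers are good. At each point, use the injections to identify $A_0\subset A_1\subset\dots\subset A_R$. All the targets then become one vector $y$. The **level** of a label is the least $j$ for which it lies in $A_j$.

For each $h\in H_R$, fix a chain $h=h_R,h_{R-1},\dots,h_0=y$ in which $h_j$ is a copy in $\mathrm{Lift}(h_{j-1})$. Let $F_j$ be the set of free coordinates of $h_j$. Let $B$ be the set of points $x$ such that, for some $j\in[R]$,

$$\big(x\notin F_j\text{ and }h_j(x)\ne h_{j-1}(x)\big)\quad\text{or}\quad\big(x\in F_j\text{ and }h_j(x)\in A_{j-1}\big).$$

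By the definition of $\mathrm{Lift}$ and (G1), $|B|\le2Rs$.

For $x\notin B$, let $j(x)$ be the largest $j$ with $x\in F_j$, or $0$ if there is none. Then

$$h(x)=h_{j(x)}(x),\quad\text{and this label has level }j(x).\tag{2}$$

Suppose that the projection of $H_R$ to $W\subseteq[m]$ contains a pseudo-cube. Represent each of its vertices by one concept. For such a concept $h$, let $W_j:=\{x\in W\setminus B:j(x)=j\}$. Call $x$ **typical** for $h$ if $x\in W_0$, or if $x\in W_j$ for some $j\ge1$ with $|W_j|>(2R+1)s$. The number of points of $W$ that are not typical for $h$ is at most

$$2Rs+R(2R+1)s\le5R^2s.\tag{3}$$

We claim that if $h|_W$ and $h'|_W$ differ exactly at $x$, then $x$ is not typical for both. Suppose it is. Use primes for the objects attached to $h'$, and assume by symmetry that $j:=j(x)\ge j'(x)$.

If $j=0$, then $h(x)=h'(x)=y(x)$, which is a contradiction. If $j\ge1$, the set $W_j\setminus(B'\cup\{x\})$ has at least $s$ points. At each such point $z$, the label $h'(z)=h(z)$ has level $j$. By (2), $z\in F_j\cap F_j'$ and $h_j(z)=h_j'(z)$. By (G2), $h_j$ and $h_j'$ are the same copy. Hence $x\in F_j'$, which forces $j'(x)=j$. Now (2) gives $h(x)=h'(x)$, again a contradiction. This proves the claim.

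For each $x\in W$, group the vertices of the pseudo-cube by their values outside $x$. Every group has at least two members, and $x$ is typical for at most one of them. So $x$ fails to be typical for at least half of all vertices. Averaging (3) over the vertices gives $|W|/2\le5R^2s$. $\square$

*Proof of Lemma 2.5.* We use induction on $j$. For $j=0$ there are no calls, and $y^0(x)$ is a uniform bit independent of $y^0|_S$.

Let $j\ge1$ and $g=g_j$. For $v:D\to A_{j-1}$, define

$$Z(v):=\{z\in D\cap S:v(z)=y^{j-1}(z)\},\qquad t(v):=|D\setminus Z(v)|.$$

Call a copy of $v$ **basic** if $t(v)=0$, **shallow** if $t(v)\le s$, and **deep** if $t(v)>s$. Every shallow copy belongs to $\mathrm{Lift}(y^{j-1})\subseteq H_j$. The family of shallow copies is determined by $y^{j-1}|_S$ and the randomness of layer $j$.

**Step 1: first-round answers are shallow.** Condition on the earlier layers, on $y^j|_S$ and on the algorithm's randomness. This fixes the first-round queries. Let $\prec$ be one of them.

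For $Z\subseteq S$, let $\nu_Z$ be the uniform distribution on the vectors of $A_j^m$ that equal $y^j$ on $Z$. The basic copies are independent, and for each $Z$ exactly $g^{m-|Z|}$ of them have law $\nu_Z$. The expected number of basic copies equal to a vector $\omega$ is therefore

$$\lambda(\omega):=\sum_{Z\subseteq S}g^{m-|Z|}\nu_Z(\omega).$$

By independence and the inequality $1-u\le e^{-u}$,

$$\mathbb P(\omega\text{ strictly precedes all basic copies})\le\exp\Big(-\sum_{\omega'\preceq\omega}\lambda(\omega')\Big).\tag{4}$$

Consider a copy of $v$ with $Z(v)=Z$ and $t(v)=t$. Its coordinates in $D\setminus Z$ are independent. Each is uniform on $k_j-1$ labels if the coordinate lies in $S$, and on $k_j$ labels otherwise. Hence the copy equals $\omega$ with probability at most $2^t\nu_Z(\omega)$.

For given $Z$ and $t$, there are at most $\binom mtk_{j-1}^t$ choices of $v$, each with $g^{m-|Z|-t}$ copies. For $t>s$ we have $\binom mt\le(em/t)^t\le(3a)^t$. So the expected number of deep copies equal to $\omega$ is at most

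$$\lambda(\omega)\sum_{t>s}\Big(\frac{6ak_{j-1}}g\Big)^t=\lambda(\omega)\sum_{t>s}G^{-t}\le G^{-s}\lambda(\omega).\tag{5}$$

Under our conditioning, the basic copies depend only on their own free coordinates. They are thus independent of the deep copies. By (4) and (5), the probability that some deep copy strictly precedes all basic copies is at most

$$G^{-s}\sum_\omega\lambda(\omega)\exp\Big(-\sum_{\omega'\preceq\omega}\lambda(\omega')\Big)\le G^{-s}\int_0^\infty e^{-u}\,du=G^{-s}.$$

Outside this event, the oracle's answer is the $\prec$-first shallow copy. This holds for all first-round queries with probability at least $1-QG^{-s}$.

**Step 2: eliminating the first round.** We construct a $(j-1)$-round algorithm for $H_{j-1}$. Given $y^{j-1}|_S$, it draws the injections and all copies of layer $j$ by itself. It computes $y^j|_S$ and runs the given algorithm. It answers each first-round query with the first shallow copy, which needs no oracle call.

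For a later query $\prec$, let $b(f)$ be the $\prec$-first member of $\mathrm{Lift}(f)$, for $f\in A_{j-1}^m$. Order the vectors $f$ by the position of $b(f)$, breaking ties lexicographically, and submit this order to the oracle for $H_{j-1}$. If the answer is $f$, then $b(f)$ is the $\prec$-first member of $H_j$. So every later round is simulated exactly, with the same number of calls.

Finally, apply $\varphi_x^{-1}$ to the output, answering arbitrarily if it is undefined. By Step 1, the success probability drops by at most $QG^{-s}$. The induction hypothesis completes the proof. $\square$

*Proof of Theorem 2.2.* In this proof, let $\Lambda:=(\log p/\log q)^{1/R}$. Note that $q\ge3$. Suppose first that $\Lambda\ge220$, and set

$$s:=\Big\lfloor\frac d{10R^2}\Big\rfloor,\qquad a:=\Big\lfloor\frac\Lambda{220}\Big\rfloor,\qquad G:=q^{40R^2}.$$

Then $s\ge d/(20R^2)$. Hence $G^{-s}\le q^{-2d}$ and $m=as\ge d\Lambda/(8800R^2)$.

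Since $a\le\log p\le q$, we have $\log(12aG)\le44R^2\log q\le44^R\log q$. By (1),

$$\log k_R\le(220a)^R\log q\le\log p,$$

so $H_R\subseteq[p]^m$. By Lemma 2.4, $\dim(H_R)>d$ has probability at most $2Rq^{-2d}\le1/8$. By Lemma 2.5, the learner predicts any fixed unseen label of $y^R$ correctly with probability at most $1/2+Rq^{-d}\le5/8$. Thus, for every fixed $S$ and $x\notin S$,

$$\mathbb P(\text{the learner errs at }x\text{ and the class has DS dimension at most }d)\ge1/4.\tag{6}$$

If $\Lambda<220$, take instead $m=d$, the class $\{1,2\}^m$ and a uniform target. The oracle does not depend on the target, so (6) holds again. So does the bound $m\ge d\Lambda/(8800R^2)$.

Add a point $0$ on which all concepts take the label $1$. This does not change the DS dimension or the power of the oracle. Give each point of $[m]$ mass $\alpha:=\min\{1/m,1/(2n)\}$, put the remaining mass on $0$, and label the points by the target.

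The sampled points are independent of the class and the target. The test point is an unseen point of $[m]$ with probability $m\alpha(1-\alpha)^n\ge m\alpha/2$. By (6) and averaging, some class of DS dimension at most $d$ and some target satisfy

$$\mathbb P(\text{the test point is in }[m]\text{ and the learner errs})\ge\frac{m\alpha}8\ge\frac1{16}\min\{1,m/n\}.$$

This proves the first assertion. Given the training sequence, the probability of this event is at most $m\alpha$. It is therefore at least $m\alpha/16$ with probability at least $1/16$. $\square$

## B Proofs of the results in Section 3

We use the following bound of Haussler and Long [1995]. Suppose that no projection of $F\subseteq\{0,\dots,r\}^u$ to $d+1$ coordinates contains a product of $d+1$ two-element sets. Then

$$|F|\le\sum_{j=0}^d\binom uj\binom{r+1}2^j.$$

Such a product is a pseudo-cube, so the bound applies whenever $\dim(F)\le d$.

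*Proof of Lemma 3.1.* Deleting the indices with $M_i=\varnothing$ only removes constraints, so we may assume $|U|=u$. For disjoint sets $T_0$ and $J$,

$$\mathbb P(T=T_0)\rho^{|J|}\le\mathbb P(T=T_0\cup J).$$

A triple $(T_0,J,v)$ is determined by $W:=T_0\cup J$ and the pattern on $W$ that equals $y$ on $T_0$ and $v$ on $J$, because $J$ is where this pattern differs from $y$. The pattern is realized by $\mathcal H$ and lies in $\prod_{i\in W}(\{y_i\}\cup M_i)$. After renaming the labels in each coordinate, the Haussler–Long bound shows that each $W$ carries at most $\sum_{j\le d}\binom ujr^{2j}$ such patterns. Summing over $W$ with weights $\mathbb P(T=W)$ proves the lemma. $\square$

*Proof of Lemma 3.2.* Let $F:=\{i:h_i\in M_i\}$ and $f:=\mathbb E|F|$. Then $f\ge\theta u$. Every $J\subseteq F$ gives a deviation $(J,h|_J)$ from $T$. By Jensen's inequality and Lemma 3.1,

$$(5/4)^f\le\mathbb E\sum_{J\subseteq F}4^{-|J|}\le\sum_{j\le d}\binom ujr^{2j}\le\Big(\frac{10r^2}\theta\Big)^d\Big(1+\frac\theta{10}\Big)^u.$$

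Taking logarithms gives $f/5\le d\log(10r^2/\theta)+f/10$. $\square$

*Proof of Lemma 3.3.* Let $\mathcal H_T$ be the set of concepts that equal $y$ on $T$. Define

$$\Phi(T):=\mathbb E_\xi\max_{h\in\mathcal H_T}\sum_{i\in U}\big(\xi_i(h_i)-\xi_i(y_i)\big),\qquad c(T,i):=\Phi(T)-\Phi(T\cup\{i\}).$$

Both quantities are nonnegative.

Let $i\notin T$ and $y_i\in L_i$. Fix all rewards except $\xi:=\xi_i(y_i)$, and set

$$\Delta:=\Big(\max_{h\in\mathcal H_T:\,h_i\ne y_i}\sum_{k\in U}\xi_k(h_k)-\max_{h\in\mathcal H_{T\cup\{i\}}}\sum_{k\in U\setminus\{i\}}\xi_k(h_k)\Big)_+,$$

where an empty maximum is $-\infty$. The variable $\Delta$ does not depend on $\xi$. If $\xi>\Delta$, every maximizer has $h_i=y_i$, and this event has conditional probability $(\rho/2)e^{-\Delta}$. Also $c(T,i)=\mathbb E(\Delta-\xi)_+\ge\mathbb E\Delta/2$, since $\xi=0$ with probability at least $1/2$. By Jensen's inequality,

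$$\pi(T,i)\ge(\rho/2)e^{-2c(T,i)}.$$

Define $c_i:=\rho^{-1}\int_\rho^{2\rho}c(T_t\setminus\{i\},i)\,dt$. Applying Jensen's inequality again gives $\pi_i\ge(\rho/2)e^{-2c_i}$.

The function $t\mapsto\mathbb E\Phi(T_t)$ is a polynomial with derivative $-\sum_i\mathbb Ec(T_t\setminus\{i\},i)$. Integrating over $[\rho,2\rho]$ and using $\Phi\ge0$, we obtain

$$\sum_i\mathbb Ec_i\le\mathbb E\Phi(T_\rho)/\rho.$$

It remains to bound $\mathbb E\Phi(T_\rho)$. Take $M_i:=L_i\setminus\{y_i\}$. For $h\in\mathcal H_T$, let $J:=\{i\in U:h_i\ne y_i,\ \xi_i(h_i)>0\}$. Then $(J,h|_J)$ is a deviation from $T$, and the sum in the definition of $\Phi$ is at most $\sum_{i\in J}\xi_i(h_i)$. Hence

$$\exp\Big(\frac12\max_{h\in\mathcal H_T}\sum_{i\in U}\big(\xi_i(h_i)-\xi_i(y_i)\big)\Big)\le\sum_{\text{deviations }(J,v)}\ \prod_{i\in J}e^{\xi_i(v_i)/2}\mathbb 1_{\xi_i(v_i)>0}.$$

The factors in each product are independent and have mean $\rho$. By Jensen's inequality and Lemma 3.1,

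$$\mathbb E\Phi(T_\rho)\le2\log\sum_{j\le d}\binom{|U|}jr^{2j}\le2d\log\big(er^2(1+|U|/d)\big).$$

The last step uses $\sum_{j\le d}\binom uj\le\binom{u+d}d\le(e(1+u/d))^d$. $\square$

*Proof of Proposition 3.4.* Let $\Gamma:=\Lambda+\log(1+|U_0|/d)/\ell$. Consider the **symmetric run** of step 1, in which there is no test index and every index draws a uniform time. A given $i\in U_0$ belongs to $U_j$ with probability $(1-1/(2R))^j\ge1/2$. Conditionally on this event, the sets and lists of the first $j$ rounds have the same law as in the run with $I=i$.

For $j<R$, say that $i$ is **lost** in round $j$ if $i\in U_j$ and $y_i\in L_i^{j-1}\setminus L_i^j$. Say that $i$ is lost in round $R$ if $i\in U_{R-1}$, $y_i\in L_i^{R-1}$, and steps 2–3 with $I=i$ give a wrong label. The sum in the proposition is at most twice the expected number of losses in the symmetric run. It suffices to show that each round, conditionally on the past, has $O(Rd\Gamma)$ expected losses.

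The lists entering round $j$ have size at most $24Rr_{j-1}$, and $\log r_{j-1}\ge\ell\ge R$. Lemma 3.3 therefore gives, in round $j$,

$$\sum_i\mathbb Ec_i=O\Big(\frac d\rho\big(\log r_{j-1}+\log(1+|U_0|/d)\big)\Big).\tag{7}$$

**Rounds $j<R$.** Let $y_i\in L_i^{j-1}$ and condition on the times. If $i\in U_j$, the calls return $y_i$ at $i$ independently with probability $\pi_i$. If $\pi_i\ge3\theta_j$, Hoeffding's inequality shows that $i$ is lost with probability at most $1/m$. If $\pi_i<3\theta_j$, then

$$c_i>\frac12\log\frac\rho{6\theta_j}=\frac12\log r_j.$$

We have $\log r_{j-1}=\Lambda\log r_j$ and $\log r_j\ge\ell$. By Markov's inequality and (7), the expected number of losses is $O(Rd\Gamma)$.

**Round $R$.** Let $\theta=\theta_R$. Let $\sigma_i(z)$ be the probability that one call of step 2, with $I=i$, returns $z$ at $i$. Consider only the indices $i\in U_{R-1}$ with $y_i\in L_i^{R-1}$.

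First, Jensen's inequality gives $\sigma_i(y_i)=\mathbb E\pi_i\ge e^{-2\mathbb Ec_i}/8$. Also $\log\Lambda=(\ell-\log\ell)/R\ge\ell/(2R)$. Hence $\sigma_i(y_i)<3\theta$ implies

$$\mathbb Ec_i>\frac12\log(e\sqrt\Lambda)\ge\frac\ell{8R}.$$

By (7) and $\log r_{R-1}=\Lambda\ell$, this happens for $O(Rd\Gamma)$ indices.

Second, let $h$ be the answer to $\mathrm{Call}(U_{R-1},L^{R-1},T_t,1/4)$, with fresh times and uniform $t\in[1/4,1/2]$. It equals $y$ on the $1/4$-subset $T_{1/4}$. The event $t_i>1/2$ has probability $1/2$, is independent of the other random choices, and implies $i\notin T_t$. So $\mathbb P(h_i=z)\ge\sigma_i(z)/2$. Apply Lemma 3.2 to

$$M_i:=\{z\ne y_i:\mathbb P(h_i=z)\ge\theta/2\},$$

which has size at most $2/\theta$. The number of indices with $\sigma_i(z)\ge\theta$ for some $z\ne y_i$ is at most

$$\frac{20d}\theta\log\frac{80}{\theta^3}=O(d\Lambda).$$

Every other index has $\sigma_i(y_i)\ge3\theta$ and $\sigma_i(z)<\theta$ for all $z\ne y_i$. Its list has at most $p$ labels. By Hoeffding's inequality, it is lost with probability at most $pe^{-2K_R\theta^2}\le1/m$. $\square$

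*Proof of Theorem 3.5.* Insert the test point at a uniformly random position $I$ among the training points. The resulting $m$ labeled examples are iid and independent of $I$. They are realizable almost surely, because for every $h\in\mathcal H$ the probability that $h$ fails to fit them is at most $mP(h(X)\ne Y)$. Condition on them, and let

$$N:=|\{i:y_i\notin\mu(x_i)\}|.$$

Before conditioning, $\mathbb EN=m\,\mathrm{er}_P(\mu)$.

**Part 1.** Run Algorithm 1 with $U_0=[m]$ and $L_i^0=\mu(x_i)$. The error probability is at most $N/m$ plus $1/m$ times the bound of Proposition 3.4. Taking expectations proves part 1.

**Part 2.** Draw three independent $1/4$-subsets of $[m]\setminus\{I\}$. For each of them, in parallel, maximize $|\{i:h_i\in\mu(x_i)\}|$ over the concepts that equal $y$ on that subset. Consider an index $i$ outside all three subsets. If two answers agree at $i$ on a label in $\mu(x_i)$, that label is the prediction for $i$. Otherwise put $i$ in $U_0$. If $I\in U_0$, run Algorithm 1 with $L_i^0=\mu(x_i)$.

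We may analyze the symmetric version in which the subsets are drawn from all of $[m]$. A given index avoids them with probability $27/64$, so this loses only a constant factor. The three answers are then iid. Let $h$ denote one of them.

Apply Lemma 3.2 to $M_i=\{z\in\mu(x_i)\setminus\{y_i\}:\mathbb P(h_i=z)\ge\theta\}$, which has size at most $1/\theta$, and integrate over $\theta$. The expected number of wrong predictions made by agreement is at most

$$3\sum_i\sum_{z\in\mu(x_i)\setminus\{y_i\}}\mathbb P(h_i=z)^2\le30d\int_0^1\log(10/\theta^3)\,d\theta=O(d).$$

Next we bound $|U_0|$. The true labeling is feasible, so each answer leaves the menu on at most $N$ indices. If $i\in U_0$ and all three answers lie in $\mu(x_i)$, then at least two of them are wrong. Let $\beta_i:=\mathbb P(h_i\in\mu(x_i)\setminus\{y_i\})$. Apply Lemma 3.2 with $M_i=\mu(x_i)\setminus\{y_i\}$ when $\beta_i\ge\theta$ and $M_i=\varnothing$ otherwise. Integrating over $\theta$ gives

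$$\mathbb E|U_0|\le3N+3\sum_i\beta_i^2\le3N+30d\int_0^1\log(10p^2/\theta)\,d\theta=3N+O(d\log p).$$

By Jensen's inequality and $R\le\ell$,

$$\mathbb E\log(1+|U_0|/d)\le\log(1+N/d)+O(\ell)\le\frac N{R^2d}+O(\ell).$$

The second step uses $1+N/d\le R^2(1+N/(R^2d))$. Proposition 3.4 now bounds the error probability by $O((N+R^2d\Lambda)/m)$. Taking expectations proves part 2.

Finally, $r_1=p^{1/\Lambda}\ge\log p\ge\Lambda$. Hence $\theta_j^{-1}=O(Rp^{1/\Lambda})$ for every $j\in[R]$, which gives the bound on the number of calls. $\square$

## C Proofs of the results in Section 1.2

*Proof of Theorem 1.4.* For large $p$ we have $d\ge\log p\ge10R^2$. The lower bound follows from Theorem 2.2 with $q=\lceil\log p\rceil$, since $\log q\le2\ell$.

For the upper bound, apply part 1 of Theorem 3.5 to the menu $\mu(x)=[p]$. If $n\le d(\log p)^\Lambda$, then $\log(1+n/d)/\ell=O(\Lambda)$. Also $n\le dp$, so each round makes $O(\ell^2p^2\log(dp))$ calls. For large $p$, this is at most $p^{\ell/2}e^{d/2}\le(\log p)^d$. $\square$

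*Proof of Corollary 1.5.* For part 1, we have $\log p/\log\log p=(1+o(1))\sqrt d$, and $d\ge\log p$ for large $d$. For fixed $R$ and $\varepsilon<c$, the sample size $\lceil CR^2d\Lambda/\varepsilon\rceil$ is at most $d(\log p)^\Lambda$ once $p$ is large. Both bounds of Theorem 1.4 therefore apply.

For the lower bound in part 2, we may assume $R\le\ell$. Since $n\ge d\log p$, Theorem 1.4 gives $c\Lambda_R(p)/R^2\le\ell^A$. Taking logarithms,

$$(\ell-\log\ell)/R\le(A+2)\log\ell+O(1),$$

so $R=\Omega(\ell/\log\ell)$. Conversely, $R=\lceil\ell/\log\ell\rceil$ gives $\Lambda_R(p)\le\ell$. Part 2 of Theorem 3.5 then yields error $O(d\ell^3/n)$ in $R+1$ rounds. Since $n\le2^d$, each round makes $O(\ell^2p^2d)$ calls, which is within the budget.

For part 3, choose $\gamma\in(0,1)$ with $c\gamma^{-1/R}/R^2>A$, where $c$ is the constant of Theorem 2.2. Let $q=\lfloor p^\gamma\rfloor$, which is at least $\log p$ for large $p$. Since $n\ge d\log p$, Theorem 2.2 shows that every $R$-round learner with at most $q^d$ calls per round has worst-case expected error greater than $Ad/n$. $\square$
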